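# Matching Bounds on the Evaluation Cost of Low Noise Filtering with Nonlinear Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time filtering when a state in $\mathbb R^d$ is observed through a nonlinear map into $\mathbb R^m$, $m<d$, with additive Gaussian noise of variance $\Delta$. For linear maps, recent particle filters (PFs) have a cost that stays bounded as $\Delta\downarrow0$. We determine how much of this robustness survives when the map is accessible only by evaluation. Suppose that the map has $s\ge2$ bounded derivatives and that the singular values of its Jacobian exceed $\gamma\in[0,1/2]$ everywhere. Fix the dimensions, the accuracy, the time horizon and a hidden chain with known positive transition densities. For model-generated data, small $\Delta$ and the worst such map, we prove that the necessary and sufficient number of evaluations per observation is of order
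$$
\max\{\Delta^{1/2},\gamma^{s/(s-1)}\}^{-dm/(d+sm)}+\log\log(1/\Delta).
$$
The lower bound covers all adaptive randomized algorithms. The upper bound is attained by a PF, uniformly in time under a mixing condition. In particular, if one assumes only smoothness and a full rank Jacobian, the cost is a power of $1/\Delta$.

## 1 Introduction

In filtering, a Markov chain $\{X_n\}_{n\ge0}$ is seen only through data $\{Y_n\}_{n\ge1}$, and the task is to update the conditional law of $X_n$ as each observation arrives. This law is rarely available in closed form, and particle filters (PFs) are a standard way to approximate it. They are hardest to use when the data are precise, since the filter then lives near a set of lower dimension.

This article concerns the observation equation
$$
Y_n=H_n(X_n)+\Delta^{1/2}\epsilon_n,\tag{1.1}
$$
where $H_n:\mathbb R^d\to\mathbb R^m$, $1\le m<d$, and $\Delta$ is small. For linear $H_n$, Zhumekenov, Beskos, Crisan, Jasra and Kantas [19] parameterize the manifold of pairs $(x,\epsilon)$ that are consistent with the data. Under assumptions on the proposals and weights, this gives PFs whose cost is $\mathcal O(1)$ in $\Delta$. They formulate the problem for any continuously differentiable map with a full rank Jacobian, and leave the nonlinear extension of their method as future work. We ask what any such extension can achieve.

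Many methods are available for nonlinear constraints. They include Markov chain Monte Carlo (MCMC) on manifolds [2, 8], filters on manifolds [4, 18], and samplers that solve an equation for each draw [5, 7, 13]. Less is known about limitations. The small noise analyses in [1, 16] concern importance sampling with particular proposals. The closest algorithm-independent results that we know of are those of Holzmüller and Bach [10], who study the number of evaluations needed to sample from an arbitrary smooth log-density. Their hard densities need not be posteriors for a full rank map at typical data, so their lower bounds do not answer our question.

We count evaluations of $H_n$, take the worst case over maps with $s$ bounded derivatives and singular values above $\gamma$, and average the error over data from the model. Set
$$
\alpha=\max\{\Delta^{1/2},\gamma^{s/(s-1)}\},\qquad \kappa=\frac{dm}{d+sm}.\tag{1.2}
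$$
For Gaussian noise and a fixed accuracy, our results are the following.

- **(i)** For small $\alpha$, an algorithm with fewer than $c\alpha^{-\kappa}$ evaluations is, in the worst case, essentially no better than one that ignores the data (Proposition 3.1). The hard maps have no critical points, and their level sets are diffeomorphic to $\mathbb R^{d-m}$.
- **(ii)** We give a PF that uses $\mathcal O(\alpha^{-\kappa}+\log\log(1/\Delta))$ evaluations per observation. At a fixed horizon it needs only known positive transition densities. Under mixing, the bound is uniform in time (Proposition 3.3).
- **(iii)** This order is optimal, jointly in $\Delta$ and $\gamma$ (Theorem 3.1). The new term is $\alpha^{-\kappa}$. The iterated logarithm is the familiar cost of root finding [15].
- **(iv)** For a linear observation, the first filtering step costs order $\Delta^{-\kappa/2}$ if the dynamics are given by a smooth invertible simulator in place of a transition density (Proposition 4.1).

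Section 2 defines the model and the cost. Section 3 contains the lower bound, the PF and the matching result. Section 4 treats simulated dynamics, and Section 5 discusses scope and related work. All proofs are in Appendix A.

## 2 Modeling and Cost

### 2.1 State-Space Model

The hidden chain takes values in $\mathbb R^d$, starts from a given $x_0$, and has known positive Lebesgue transition densities $f_n(x|x')$. The data follow (1.1), with $\epsilon_n$ independent standard Gaussian vectors, independent of the chain. Our $d$ and $m$ are the $d_x$ and $d_y$ of [19]. We write $\delta=\Delta^{1/2}$ and $\pi_n(\varphi)=\mathbb E[\varphi(X_n)|Y_{1:n}]$.

Let $\partial^kH$ be the $k$th derivative of $H$, let $\|\cdot\|$ be the operator norm, and let $\sigma(\cdot)$ be the $m$th largest singular value. We take each $H_n$ from
$$
\mathcal H_s(\gamma)=\big\{H\in\mathcal C^s(\mathbb R^d,\mathbb R^m):\ \|\partial^kH(x)\|\le2\ \ (1\le k\le s),\ \ \sigma(\partial H(x))>\gamma\ \text{ for all }x\big\}.
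$$
Throughout, $s$ is an integer, and either $s\ge2$ and $\gamma\in[0,1/2]$, or $s=1$ and $\gamma=0$. When $\gamma=0$ we read (1.2) as $\alpha=\delta$. The choice $\gamma=0$ is the full rank condition of [18, 19].

We denote by $P$ the projection of $\mathbb R^d$ onto its first $m$ coordinates, by $\mathsf B(x,t)$ a closed ball, and by $\|\cdot\|_{\rm tv}$ the total variation distance, with values in $[0,1]$.

### 2.2 Algorithms and Their Budget

An algorithm with *budget* $M$ knows $(f_n)$, $x_0$, $\Delta$, $s$ and $\gamma$. On receiving $Y_n$, it evaluates $H_n$ at no more than $M$ points and returns a probability measure $\widehat\pi_n$. The points may be random and may depend on everything seen so far. All other computation is free. Our lower bounds remain true if an evaluation also returns every derivative of $H_n$ at the point. Our upper bounds use values only.

Fix $r\ge1$ and an accuracy $\mathsf e\in(0,1)$. Let $M_n(\Delta,\gamma)$ be the least budget of an algorithm such that
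$$
\mathbb E\big[|\widehat\pi_k(\varphi)-\pi_k(\varphi)|^r\big]^{1/r}\le\mathsf e\tag{2.1}
$$
for all $k\le n$, all $H_1,\dots,H_n\in\mathcal H_s(\gamma)$ and all measurable $\varphi$ with $|\varphi|\le1$. This is the $\mathbb L_r$-error of [19], except that the expectation is also over the data. A linear map is determined by $d$ evaluations, so the linear problem has bounded cost in this sense too.

## 3 Filtering with Nonlinear Observation and Additive Noise

### 3.1 A Lower Bound

The obstruction is geometric. A linear map with singular values $\gamma$ spreads the unit cube over a region of diameter about $\gamma$. A nonlinear map can do much better at concentrating it. Lemma A.1 constructs, for $s\ge2$, a map with $s$ bounded derivatives and singular values at least of order $\gamma$ that sends almost all of the cube into a ball of radius of order $\gamma^{s/(s-1)}$. We call this *folding*.

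We fold twice. The first fold brings the images of $L$ small cubes on top of one another. The second compresses most of each cube to a tiny neighborhood of a value assigned to that cube. The observation then identifies the cube containing $X_1$, but only to someone who knows the assignment. One evaluation reveals the value assigned to at most one cube.

To state the result, let $\mathcal E(\varphi)=\inf_{b\in\mathbb R}\mathbb E|\varphi(X_1)-b|$. This is the error of the best guess of $\varphi(X_1)$ made without data. By Jensen's inequality, the same guess estimates $\pi_1(\varphi)$ with error at most $\mathcal E(\varphi)$. The proof of the following is in Appendix A.2.

**Proposition 3.1.** *Fix $s$, the density of $X_1$, a measurable $\varphi$ with $|\varphi|\le1$, and $\eta>0$. There exist $c,\alpha_0>0$ such that the following holds whenever $0<\alpha\le\alpha_0$. Every estimator $\psi$ based on $Y_1$ and at most $c\alpha^{-\kappa}$ evaluations of $H_1$ satisfies*
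$$
\sup_{H_1\in\mathcal H_s(\gamma)}\mathbb E|\psi-\pi_1(\varphi)|\ge\mathcal E(\varphi)-\eta.
$$
*The supremum may be restricted to maps $H_1=P\circ F$, where $F$ is a $\mathcal C^\infty$ diffeomorphism of $\mathbb R^d$ that is linear outside a fixed cube.*

**Remark 3.1.** The test function may be smooth and known to the estimator. The degenerate case $\Delta=0$ is included when $\gamma>0$. In the coordinates $F(x)$, the hard observation is exactly of the linear type in [19]. Thus a global parameterization of the constraint manifolds exists, and the cost lies in learning it.

### 3.2 A Particle Filter

Fix a positive continuous probability density $\mu$ on $\mathbb R^d$. We first sample approximately from the one-step posterior
$$
\rho(dx|y)\propto\mu(x)\exp\{-|y-H(x)|^2/(2\Delta)\}\,dx .
$$
We raise the noise level to order $\alpha$, sample there by rejection, and then lower the noise level while holding $\epsilon$ fixed. The last move is a nonlinear counterpart of the noise parameterization in [19].

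Choose a finite set $\mathsf Z\subset\mathsf B(0,1)$ that contains $0$ and is unisolvent for polynomials of degree at most $s-1$. Let $T_{x,t}$ be the polynomial of that degree which interpolates $H$ on $x+t\mathsf Z$. Then $T_{x,t}(x)=H(x)$. By Taylor's theorem there is a $C_0=C_0(d,m,s)$ such that
$$
|H-T_{x,t}|\le C_0t^s,\qquad\|\partial H-\partial T_{x,t}\|\le C_0t^{s-1}\qquad\text{on }\mathsf B(x,t).\tag{3.1}
$$

---

**Algorithm 1: One-Step Sampler**

*Input:* $y$, and constants $\lambda,\theta\in(0,1)$ and $R,C_\star\ge1$. Set $a=\max\{\delta,\lambda\theta\gamma^{s/(s-1)}/(8R)\}$, with $a=\delta$ if $\gamma=0$. Set $h=a^{m/(d+sm)}$.

1. **Surrogate.** Cover $\mathsf B(0,R)$ by $\mathcal O(h^{-d})$ balls of radius $h$. Interpolate on each to obtain a piecewise polynomial $\widehat H$ with $|\widehat H-H|\le C_0h^s$ on $\mathsf B(0,R)$.
2. **Reject.** Let $\mathsf S_y=\{x\in\mathsf B(0,R):|\widehat H(x)-y|\le C_0h^s+Ra\}$. Draw $\xi$ from $\mu$ conditioned on $\mathsf S_y$, put $\epsilon=(y-H(\xi))/a$, and accept with probability $e^{-|\epsilon|^2/2}\mathbb I\{|\epsilon|\le R\}$. Repeat until acceptance, at most $\lceil C_\star a^{-\kappa}\rceil$ times. If $a=\delta$, return $\xi$.
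3. **Project.** Put $u=y-\delta\epsilon$ and $\xi_0=\xi$. Draw a uniformly distributed $d\times m$ matrix $U$ with orthonormal columns. Let $k_\star$ be the least positive integer with $2^{-2^{k_\star}}\le\theta^2\delta$. For $0\le k<k_\star$, put $t_k=4|u-H(\xi_k)|/(\lambda\gamma)$, and let $\xi_{k+1}=z(1)$, where
$$
\dot z=U\big(\partial T_{\xi_k,t_k}(z)U\big)^{-1}\big(u-H(\xi_k)\big),\qquad z(0)=\xi_k .
$$
If $t_k=0$, take $\xi_{k+1}=\xi_k$.
4. **Jitter.** Return $\xi_{k_\star}+\theta\delta\zeta$, where $\zeta$ is standard Gaussian.

If no draw is accepted, or a step is undefined, return $0$.

---

We write
$$
\mathcal K(\Delta,\gamma)=\alpha^{-\kappa}+\log\log(1/\Delta),\qquad 0<\Delta\le e^{-e}.
$$
The next result is proved in Appendix A.4.

**Proposition 3.2.** *Fix $s$, $\mu$ and $\eta>0$. The constants of Algorithm 1 can be chosen, independently of $\Delta$, $\gamma$ and $H$, so that it uses $\mathcal O(\mathcal K(\Delta,\gamma))$ evaluations and the law $\widehat\rho(\cdot|y)$ of its output satisfies*
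$$
\mathbb E\|\widehat\rho(\cdot|Y)-\rho(\cdot|Y)\|_{\rm tv}\le\eta\qquad\text{for every }H\in\mathcal H_s(\gamma),
$$
*where $Y=H(X)+\delta\epsilon$, with $X\sim\mu$ and $\epsilon$ an independent standard Gaussian vector.*

We insert this sampler into the independent PF of [12].

---

**Algorithm 2: Nonlinear Low-Noise PF**

Start from $\pi_0^N=\delta_{x_0}$. At each time $n\ge1$:

1. **Sample.** Obtain $X_n^1,\dots,X_n^N$ from independent runs of Algorithm 1 with $(H,y)=(H_n,y_n)$.
2. **Weight.** Set $W_n^i\propto\mu(X_n^i)^{-1}\int f_n(X_n^i|x')\,\pi_{n-1}^N(dx')$, with $\sum_iW_n^i=1$.
3. **Estimate.** Return $\pi_n^N=\sum_iW_n^i\delta_{X_n^i}$.

---

The following assumption is used only for statements that are uniform in time.

> **(A1)** There is a $\Lambda<\infty$ such that $\Lambda^{-1}\mu(x)\le f_n(x|x')\le\Lambda\mu(x)$ for all $n,x,x'$.

It holds, for example, for a uniformly bounded drift plus $t$-distributed noise, with $\mu$ the noise density. The proof of the next result is in Appendix A.5.

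**Proposition 3.3.** *Fix $s$, $r$, $\mathsf e$, $n$, $\mu$ and the hidden chain. One can choose $N$ and the constants of Algorithm 1, independently of $\Delta$ and $\gamma$, so that Algorithm 2 satisfies (2.1) with budget $\mathcal O(\mathcal K(\Delta,\gamma))$. Under (A1), one choice works for all $n$.*

### 3.3 Matching Bounds

Our main result combines these bounds. Its proof is completed in Appendix A.6.

**Theorem 3.1.** *Fix $1\le m<d$, $s$, $r\ge1$, $\mathsf e\in(0,1)$, $n\in\mathbb N$ and the hidden chain. There exist $c,C,\Delta_0>0$ such that, for all $\Delta\in(0,\Delta_0]$ and all $\gamma$ allowed in Section 2.1,*
$$
c\,\mathcal K(\Delta,\gamma)\le M_n(\Delta,\gamma)\le C\,\mathcal K(\Delta,\gamma).
$$
*Under (A1), the constants can be taken independent of $n$.*

**Remark 3.2.** Under the full rank condition alone, the cost is of order $\Delta^{-dm/(2d+2sm)}$. A quantitative rank bound does not change this order until $\Delta$ falls below $\gamma^{2s/(s-1)}$. From then on, only the iterated logarithm grows. For a planar state, a scalar observation and $s=2$, the cost is of order
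$$
\min\{\Delta^{-1/4},\gamma^{-1}\}+\log\log(1/\Delta).
$$

## 4 Linear Observations with Simulated Dynamics

Besides linearity, the PFs in [19, Section 3] require pointwise evaluation of the transition density. One might hope to replace this by a differentiable simulator, as in [8]. Consider the first step of such a model,
$$
X_1=F(\nu),\qquad Y_1=PX_1+\Delta^{1/2}\epsilon_1 .
$$
Here $\nu$ is standard Gaussian in $\mathbb R^d$, and $F$ is a $\mathcal C^s$ diffeomorphism of $\mathbb R^d$ with $\|\partial^kF\|\le2$ for $1\le k\le s$. The algorithm may evaluate $F$ at inputs of its choice, but is not given $F^{-1}$. The proof of the following is in Appendix A.7.

**Proposition 4.1.** *Fix $s\ge1$, $r\ge1$ and $\mathsf e\in(0,1)$. As $\Delta\downarrow0$, the least number of evaluations of $F$ that ensures (2.1) at time $1$, for all such $F$ and all $|\varphi|\le1$, is of exact order $\Delta^{-\kappa/2}$.*

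## 5 Conclusions

The bounded cost in [19] rests on two kinds of explicit information: a linear observation map and a computable transition density. If either is replaced by evaluations of a smooth full rank map, the worst-case cost becomes a power of $1/\Delta$.

The exponent is best read from the identity $1/\kappa=1/m+s/d$. Rejection from the prior uses order $\delta^{-m}$ evaluations, and learning $H$ to accuracy $\delta$ on a bounded set uses order $\delta^{-d/s}$. Treating the log-posterior as a general smooth function, as in [10], gives order $\delta^{-2d/s}$ on a bounded set. The optimal exponent is smaller than all three.

Several of our tools have earlier sources. Hiding information in disjoint cells is standard in information-based complexity [14]. Recursive constructions on nested cubes go back to Whitney [17] and Kaufman [11]. Their examples have many critical points, whereas ours must have none, with a sharp bound on the singular values. Surrogates are used for sampling in [10]. Correcting a sample drawn at a large tolerance is the idea behind regression adjustment in approximate Bayesian computation [3]. To our knowledge, the folding lemma, the exponent $\kappa$ for this problem and the threshold $\gamma^{s/(s-1)}$ are new.

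The results have some limits. They are minimax statements, and the hard maps depend on $\Delta$ and $\gamma$, so a particular known map may be much cheaper. If the same map is used at every time, evaluations can be reused, and our lower bound concerns only the first step. We have not tracked the dependence of the constants on the dimensions or the accuracy. Finally, we count evaluations only, and make no claim about the running time of Algorithm 2.

## A Proofs and Auxiliary Material

The constants $c,C>0$ may change from line to line. They depend only on $d,m,s$ and the quantities fixed in the statement being proved. The notation $\mathcal O(\eta)$ hides an absolute constant.

Let $Q=[-1,1]^d$. A diffeomorphism of $\mathbb R^d$ is *supported in $Q$* if it is the identity outside a compact subset of the interior of $Q$. Such a map sends $Q$ onto itself.

For $\beta\in(0,1/4]$, let $\chi_\beta(x)=\prod_j\bar\chi_\beta(x_j)$. Here $\bar\chi_\beta$ is smooth, even, non-increasing on $[0,\infty)$, equal to $1$ on $[0,1-\beta]$ and equal to $0$ on $[1-\beta/2,\infty)$. We choose it so that $\|\partial^k\chi_\beta\|\le C\beta^{-k}$ for $k\le s$.

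### A.1 The Folding Lemma

**Lemma A.1.** *Fix $s\ge1$ and $\eta\in(0,1)$. For every $K\in\mathbb N$ there are a $\mathcal C^\infty$ diffeomorphism $\Theta_K$ supported in $Q$ and $2^{Kd}$ disjoint cubes $Q_i=c_i+\ell Q\subset Q$, with $1-\eta\le(2^K\ell)^d\le1$, such that the following hold with $g=2^{-K(s-1)}$ and constants independent of $K$.*

1. *On $Q_i$, the map $\Theta_K$ is affine, $\|\partial\Theta_K\|=g$, and $P\Theta_K(x)=gP(x-c_i)$.*
2. *$\|\partial^k\Theta_K\|\le C$ on $\mathbb R^d$ for $1\le k\le s$.*
3. *If $s\ge2$, then $\sigma(P\partial\Theta_K)\ge cg$ on $\mathbb R^d$.*
4. *Each $Q_i$ lies in one of the half-spaces $\{\pm x_d>0\}$, and $\Theta_K(Q_i)\subset\{\pm x_d\ge1/4\}$ with the same sign.*

*Proof. Step 1: stacking $2^d$ boxes.* For $\omega\in\{-1,1\}^d$, let $A_\omega=\omega/2+\frac38Q$. Choose distinct numbers $z_\omega$ with $|z_\omega-\omega_d/2|\le1/8$. Choose $\vartheta\in(0,1/8]$ so that the intervals $[z_\omega-\vartheta,z_\omega+\vartheta]$ are disjoint. Move each $x\in A_\omega$ along straight lines in two stages:

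- first move $x_d$ to $z_\omega+\vartheta(x_d-\omega_d/2)$;
- then move $Px$ to $2P(x-\omega/2)$.

In the first stage each box stays inside $A_\omega$. In the second the boxes occupy disjoint ranges of $x_d$, which does not move because $d>m$. So at all times the boxes are disjoint, affinely embedded and interior to $Q$.

Cut off their velocity fields to disjoint neighborhoods, add them and integrate (this is isotopy extension, [9, Chapter 8]). We obtain a diffeomorphism $\Psi$ supported in $Q$ such that, on $A_\omega$,
$$
P\Psi(x)=2P(x-\omega/2),\qquad\partial\Psi=2D,\qquad D=\operatorname{diag}\big(I_m,\tfrac12I_{d-m-1},\tfrac\vartheta2\big).
$$
Moreover $\omega_d\Psi(x)_d\ge1/4$ on $A_\omega$.

*Step 2: a block that wastes little volume.* For $\beta\in(0,1/4]$ and $\tau\in[2^{-s},3/2]$, put $S(x)=q(x)x$, where $q=1-(1-\tau/2)\chi_\beta$. We have $q\ge\tau/2$ and $x\cdot\nabla q\ge0$. Hence $S$ is increasing along rays, and
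$$
(\partial S)^{-1}=\frac1q\Big(I-\frac{x\nabla q^\top}{q+x\cdot\nabla q}\Big).
$$
So $S$ is a diffeomorphism supported in $Q$, with $\|(\partial S)^{-1}\|\le C/\beta$.

Let $\widetilde S(x)=\omega/2+\frac12S(2x-\omega)$ on each cube $\omega/2+\frac12Q$, and let $\widetilde S$ be the identity elsewhere. Put $\Gamma_{\beta,\tau}=\Psi\circ\widetilde S$. The chain rule gives
$$
\|\partial^k\Gamma_{\beta,\tau}\|\le C\beta^{-k}\quad(1\le k\le s),\qquad\sigma(P\partial\Gamma_{\beta,\tau})\ge c\beta.\tag{A.1}
$$
On $\omega/2+\frac{1-\beta}2Q$ we have $\widetilde S(x)=\omega/2+\frac\tau2(x-\omega/2)\in A_\omega$. On that cube, therefore,
$$
P\Gamma_{\beta,\tau}(x)=\tau P(x-\omega/2),\qquad\partial\Gamma_{\beta,\tau}=\tau D.\tag{A.2}
$$

*Step 3: iteration.* For $0\le j\le K$, set
$$
\beta_j=(j_0+\min\{j,K-j\})^{-2},\qquad g_j=2^{-j(s-1)}(\beta_j/\beta_0)^s,\qquad\ell_j=2^{-j}\prod_{i<j}(1-\beta_i).
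$$
Then $g_0=1$ and $g_K=g$. Take $j_0\ge2$, independent of $K$, so large that $\sum_j\beta_j\le\eta/d$ and $\tau_j:=g_{j+1}/g_j\in[2^{-s},3/2]$.

We construct maps $\Theta^{(j)}$, each with $2^{jd}$ disjoint *level $j$ cubes* $c+\ell_jQ$. On each such cube, $\Theta^{(j)}$ is affine with linear part $g_jD^j$, and $P\Theta^{(j)}(x)=g_jP(x-c)$. Start from the identity and the cube $Q$. Given $\Theta^{(j)}$, define on each level $j$ cube
$$
\Theta^{(j+1)}(x)=\Theta^{(j)}\Big(c+\ell_j\Gamma_{\beta_j,\tau_j}\big((x-c)/\ell_j\big)\Big),
$$
and leave the map unchanged elsewhere. This is a diffeomorphism supported in $Q$. By (A.2) it has the required form on the cubes $c+\ell_j\omega/2+\ell_{j+1}Q$. With $\Theta_K=\Theta^{(K)}$ and $\ell=\ell_K$, we obtain the volume bound and 1. Claim 4 follows from Step 1, because later modifications preserve the level $1$ cubes.

Outside $Q$, claims 2 and 3 are trivial. For $x\in Q$, let $j\le K-1$ be the largest level with a cube containing $x$. Then $\Theta_K=\Theta^{(j+1)}$ near $x$, and (A.1) gives
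$$
\|\partial^k\Theta_K(x)\|\le Cg_j\ell_j^{1-s}\beta_j^{-s}=C\beta_0^{-s}(2^j\ell_j)^{1-s}\le C .
$$
Since $\beta_j\ge(j_0+K-j)^{-2}$, it also gives
$$
\sigma(P\partial\Theta_K(x))\ge cg_j\beta_j\ge cg\,2^{(K-j)(s-1)}(j_0+K-j)^{-2s-2}.
$$
When $s\ge2$, the right side is at least a constant multiple of $g$. $\square$

### A.2 Proof of Proposition 3.1

We drop the time index, write $f$ for the density of $X$, and take $\eta<1/4$. It suffices to prove the bound with $\mathcal O(\eta)$ in place of $\eta$. Approximating $\varphi$ in $\mathbb L_1(f)$, we may assume that it is uniformly continuous. We may also assume that $|\psi|\le1$.

We shall draw $H$ at random, independently of $X$, and bound the average error. For any function $\psi_\star$ of $(H,Y)$, Jensen's inequality gives $\mathbb E|\pi(\varphi)-\psi_\star|\le\mathbb E|\varphi(X)-\psi_\star|$. Hence
$$
\mathbb E|\psi-\pi(\varphi)|\ge\mathbb E|\psi-\varphi(X)|-2\,\mathbb E|\psi_\star-\varphi(X)|.\tag{A.3}
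$$
The right side does not involve $\pi$. It changes by $\mathcal O(\eta)$ if the law of $X$ is changed by $\mathcal O(\eta)$ in total variation, with the rules $\psi$ and $\psi_\star$ held fixed.

*Step 1: simplifying the prior.* Choose a continuous probability density $f'$, supported in $RQ$ for some $R\ge1$, with $\|f-f'\|_{\rm tv}\le\eta$. We take $R=1$. In general one uses $x\mapsto H(x/R)$, which preserves the derivative bounds and divides the singular values by the constant $R$.

Apply Lemma A.1 with a parameter so small that the $L=2^{Kd}$ cubes $Q_i$ carry $f'$-mass at least $1-\eta$. For large $K$, the density proportional to $\sum_if'(c_i)\mathbb I_{Q_i}$ is within $\mathcal O(\eta)$ of $f$. On the right side of (A.3) we may therefore suppose that
$$
X=c_I+\ell Z,\qquad\max_i\mathbb P(I=i)\le C/L,
$$
with $Z$ uniform on $Q$ and independent of $I$. For large $K$ we also have $|\varphi(X)-\varphi(c_I)|\le\eta$.

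*Step 2: the hard maps.* Let $\beta=\eta/d$ and $v_0=1/(2\|\nabla\chi_\beta\|_\infty)$. Using a grid, choose a set $\mathsf V$ of $L$ points in $\{v\in\mathbb R^m:|v|\le v_0\}$ with mutual distances at least $b=c_1L^{-1/m}$, where $c_1\in(0,1)$ is a constant. Let $K'$ be the least integer with $\sqrt m\,2^{-K's}\le b/4$. With $\Theta_{K'}$ from Lemma A.1, put
$$
\Xi_v(z)=(1-\beta)\Theta_{K'}\big(z/(1-\beta)\big)+\chi_\beta(z)P^\top v,\qquad v\in\mathsf V .
$$
This is a rescaled $\Theta_{K'}$ followed by $z\mapsto z+\chi_\beta(z)P^\top v$, so it is a diffeomorphism supported in $Q$. Its first $s$ derivatives are bounded by $C$.

On $(1-\beta)Q$ we have $\nabla\chi_\beta=0$, and elsewhere $\sigma(P\partial\Xi_v)\ge1/2$. So $\sigma(P\partial\Xi_v)\ge c2^{-K'(s-1)}$ if $s\ge2$. By Lemma A.1(1), there is a set $Q'\subset Q$ of relative volume at least $1-2\eta$ such that
$$
|P\Xi_v(z)-v|\le b/4,\qquad z\in Q',\ v\in\mathsf V.\tag{A.4}
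$$

For a bijection $\mathbf v:\{1,\dots,L\}\to\mathsf V$, define
$$
F_{\mathbf v}(c_i+\ell z)=c_0\Theta_K\big(c_i+\ell\,\Xi_{\mathbf v(i)}(z)\big),\qquad z\in Q,
$$
and $F_{\mathbf v}=c_0\Theta_K$ off the cubes. This is a diffeomorphism. On $Q_i$ its $k$th derivative is at most $c_0Cg\ell^{1-k}\le c_0C$. A small constant $c_0$ therefore makes its first $s$ derivatives at most $2$ everywhere. The map $H_{\mathbf v}=PF_{\mathbf v}$ has full rank and satisfies
$$
H_{\mathbf v}(c_i+\ell z)=c_0g\ell\,P\Xi_{\mathbf v(i)}(z).\tag{A.5}
$$

Put $t=2^{-K(s+d/m)}=L^{-1/\kappa}$. Both $c_0g\ell b$ and $2^{-(K+K')s}$ are within constant factors of $t$. For $s\ge2$ it follows that
$$
\sigma(\partial H_{\mathbf v})\ge c2^{-(K+K')(s-1)}\ge ct^{(s-1)/s}.
$$
Take $K$ to be the largest integer with $t\ge C_1\alpha$. For a large constant $C_1$, we then have $H_{\mathbf v}\in\mathcal H_s(\gamma)$ and
$$
\mathbb P\big(\delta|\epsilon|\ge c_0g\ell b/4\big)\le\eta.\tag{A.6}
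$$
Also $L\ge c\alpha^{-\kappa}$, and $K$ is as large as Step 1 requires once $\alpha_0$ is small. Let $H=H_{\mathbf v}$, with $\mathbf v$ uniformly random.

*Step 3: the filter locates the state.* Let $\widehat I$ minimize $|Y-c_0g\ell\,\mathbf v(i)|$ over $i$. By (A.4)–(A.6), $\mathbb P(\widehat I\ne I)\le3\eta$. So $\psi_\star=\varphi(c_{\widehat I})$ has $\mathbb E|\psi_\star-\varphi(X)|=\mathcal O(\eta)$.

*Step 4: the algorithm does not.* Draw a uniform bijection $\mathbf u$ and a uniform index $J$, independently of each other and of $(I,Z,\epsilon)$. Let $\mathbf v$ be $\mathbf u$ with its values at $I$ and $J$ exchanged. Then $\mathbf v$ is uniform and independent of $(I,Z,\epsilon)$, as required.

By (A.5), $Y$ is a function of $(V,Z,\epsilon)$, where $V=\mathbf u(J)$. This triple is independent of $(\mathbf u,I)$. Run the algorithm on $Y$ with the same internal randomness, but answer its $M$ queries with $H_{\mathbf u}$. Call the output $\psi'$.

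This run is independent of $I$, so it queries $Q_I$ with probability at most $CM/L$. A query reveals at most one value of $\mathbf u$. Until $Q_J$ is hit, $J=\mathbf u^{-1}(V)$ is therefore uniform over the cubes not yet queried. So the run queries $Q_J$ with probability at most $M/L$.

If neither cube is queried, then $H_{\mathbf u}$ and $H_{\mathbf v}$ agree near every queried point, and $\psi=\psi'$. Since $\psi'$ is independent of $I$,
$$
\mathbb E|\psi-\varphi(X)|\ge\inf_{b'\in\mathbb R}\mathbb E|b'-\varphi(c_I)|-\eta-CM/L\ge\mathcal E(\varphi)-\mathcal O(\eta)-CM/L .
$$
For $M\le c\alpha^{-\kappa}$ with $c$ small, the last term is at most $\eta$. Now apply (A.3). $\square$

### A.3 Local Behavior of the Jacobian

In this subsection $s\ge2$ and $\gamma>0$. Put $\varrho=\gamma^{1/(s-1)}\le1$ and $J_U(x)=\det(\partial H(x)U)$. For $s>2$, the Jacobian can change by much more than $\gamma$ over a distance $\varrho$. The next lemma shows that its minors are nevertheless nearly constant on that scale around most points.

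Let $\mathsf G_U$ be the set of $x$ such that
$$
\sigma(\partial H(x')U)\ge\lambda\gamma\quad\text{and}\quad|J_U(x')|\le(1+\eta)|J_U(x)|\qquad\text{for all }x'\in\mathsf B(x,\theta\varrho).
$$

**Lemma A.2.** *Fix $\mu$ and $\eta\in(0,1)$. There are $\lambda,\theta_0\in(0,1)$, independent of $\gamma$ and of $H\in\mathcal H_s(\gamma)$, such that $\mathbb P(X\in\mathsf G_U)\ge1-\eta$ for all $\theta\le\theta_0$. Here $X\sim\mu$, and $U$ is independent of $X$ and distributed as in Algorithm 1.*

*Proof.* Let $\mathcal J(x)\ne0$ be the vector of $m\times m$ minors of $\partial H(x)$. Fix $\omega\in(0,1)$. We first show that, for small $\theta$,
$$
|\mathcal J(x')-\mathcal J(x)|\le\omega|\mathcal J(x)|\qquad\text{for all }x'\in\mathsf B(x,\theta\varrho),\tag{A.7}
$$
except for $x$ in a fraction at most $\omega$ of each cube of a grid with side at most $1$.

Take the side to be $\theta_1\varrho$. Given a grid cube, let $T$ be the Taylor polynomial of $H$ of degree $s-1$ at its center. On the concentric cube of twice the side, $\|\partial T-\partial H\|\le C\theta_1^{s-1}\gamma$. Using the pseudoinverse, write
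$$
\partial T=\partial H\,(I+E),\qquad E=(\partial H)^+(\partial T-\partial H),\qquad\|E\|\le C\theta_1^{s-1}.
$$
Let $p$ be the vector of minors of $\partial T$. By the Cauchy–Binet formula, for small $\theta_1$ we have $|p-\mathcal J|\le\frac\omega8|\mathcal J|\le\frac\omega7|p|$ on the doubled cube.

Now $p$ is a nonzero polynomial of degree at most $m(s-2)$. Let $\|p\|$ be its supremum on the doubled cube. After rescaling the cube to unit size, such polynomials with $\|p\|=1$ form a compact family, and each vanishes only on a null set. Hence there is an $\iota=\iota(\omega,d,m,s)>0$ such that $|p|\ge\iota\|p\|$ outside a fraction $\omega$ of the cube. By equivalence of norms, $p$ has Lipschitz constant at most $C\|p\|/(\theta_1\varrho)$ on the doubled cube.

For non-exceptional $x$ and small $\theta\le\theta_1/2$, this gives $|p(x')-p(x)|\le\frac\omega7|p(x)|$ on $\mathsf B(x,\theta\varrho)$. The triangle inequality yields (A.7).

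Within $RQ$, the exceptional set has volume at most $\omega(2R+2)^d$. Since $\mu$ is a fixed density, (A.7) holds at $X$ with probability at least $1-\eta/2$ when $\omega$ is small.

Finally, let the columns of $O_x$ be an orthonormal basis of the row space of $\partial H(x)$. The singular values of $O_x^\top U$ are at most $1$, so
$$
\sigma(\partial H(x)U)\ge\gamma|\det(O_x^\top U)|=\gamma|J_U(x)|/|\mathcal J(x)|.\tag{A.8}
$$
The law of $|\det(O_x^\top U)|$ does not depend on $O_x$ and has no atom at zero. Choose $\lambda$ so that it exceeds $4\lambda$ with probability at least $1-\eta/2$, and then take $\omega\le\eta\lambda$.

By Cauchy–Binet, $J_U$ is the inner product of $\mathcal J$ with a unit vector. On the intersection of our two events, for $x'\in\mathsf B(X,\theta\varrho)$,
$$
|J_U(x')-J_U(X)|\le\eta\lambda|\mathcal J(X)|\le\tfrac\eta4|J_U(X)| .
$$
In particular $|J_U(x')|\ge3\lambda|\mathcal J(X)|\ge\lambda|\mathcal J(x')|$. By (A.8), $X\in\mathsf G_U$. $\square$

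### A.4 Proof of Proposition 3.2

We have $c\alpha\le a\le\alpha\le1$, $h^{-d}=a^{-\kappa}$ and $k_\star\le C\log\log(1/\Delta)$. This gives the count of evaluations. It remains to bound the error by $\mathcal O(\eta)$, for $\eta\in(0,1)$.

Choose $R$ so that $\mathbb P(|X|>R\text{ or }|\epsilon|>R)\le\eta$. We first analyze the algorithm on the input $Y_a=H(X)+a\epsilon$.

*Step 1: rejection.* Set
$$
g(x,y)=\mu(x)e^{-|y-H(x)|^2/(2a^2)}\,\mathbb I\{|x|\le R,\ |y-H(x)|\le Ra\},
$$
and let $q(y)=\int g(x,y)dx$ and $v(y)=\mu(\mathsf S_y)$. As $g(\cdot,y)$ vanishes outside $\mathsf S_y$, a trial is accepted with probability $q/v$, and an accepted point has density $g/q$.

With $L=\lceil C_\star a^{-\kappa}\rceil$ trials, the laws of $(\xi,Y_a)$ and $(X,Y_a)$ both dominate the measure with density $(2\pi a^2)^{-m/2}\{1-(1-q/v)^L\}g$. Since $q(1-q/v)^L\le v/L$, their distance is at most
$$
\eta+\frac{(2\pi a^2)^{-m/2}}{L}\int v(y)\,dy\le\eta+\frac CL\Big(\frac{C_0h^s+Ra}{a}\Big)^m\le\eta+\frac{C}{C_\star}.
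$$
Here we used Fubini's theorem and $(h^s/a)^m=a^{-\kappa}\ge1$. For large $C_\star$ the bound is $2\eta$.

If $a=\delta$, the proof is complete. Otherwise $s\ge2$, $\gamma>0$ and $Ra=\lambda\theta\gamma\varrho/8$. At a cost of $2\eta$, we may assume that $\xi=X$, so that the algorithm recovers the true $\epsilon$. Take $\lambda$ from Lemma A.2, and $\theta\le\min\{\theta_0,\eta\}$.

*Step 2: exact projection nearly preserves the prior.* For $|w|\le\lambda\theta\gamma\varrho/2$, let $\Phi_w$ be the time-one map of the $\mathcal C^1$ vector field $U(\partial H\,U)^{-1}w$ on $\{J_U\ne0\}$. A trajectory from $x\in\mathsf G_U$ has speed at most $\theta\varrho/2$. Thus $\Phi_w$ is defined, injective and $\mathcal C^1$ on an open set containing $\mathsf G_U$. It is continuous in $w$, and
$$
H(\Phi_w(x))=H(x)+w,\qquad\Phi_w(x)-x\in\operatorname{range}(U).
$$
Complete $U$ to an orthogonal matrix $(U,U_\perp)$. In the local coordinates $(H(x),U_\perp^\top x)$, the map $\Phi_w$ is a translation. Therefore, on $\mathsf G_U$,
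$$
|\det\partial\Phi_w(x)|=\frac{|J_U(x)|}{|J_U(\Phi_w(x))|}\ge\frac1{1+\eta}.
$$

Let $\mu_\theta(x)=\min_{\mathsf B(x,\theta)}\mu$, and decrease $\theta$ until $\int\mu_\theta\ge1-\eta$. By a change of variables, the image of $\mu|_{\mathsf G_U}$ under $\Phi_w$ overlaps $\mu$ in mass
$$
\int_{\mathsf G_U}\min\big\{\mu(x),\ \mu(\Phi_w(x))|\det\partial\Phi_w(x)|\big\}dx\ge\frac{\mu(\mathsf G_U)-\eta}{1+\eta}.\tag{A.9}
$$

The event $\mathsf A=\{X\in\mathsf G_U,\ |\epsilon|\le R\}$ has probability at least $1-2\eta$. Put $X'=\Phi_{(a-\delta)\epsilon}(X)$ on $\mathsf A$, and $X'=X$ otherwise. Applying (A.9) conditionally on $(U,\epsilon)$ shows that the laws of $(X',\epsilon)$ and $(X,\epsilon)$ are within $3\eta$. On $\mathsf A$ we have $Y_a=H(X')+\delta\epsilon$. Hence
$$
\|\operatorname{Law}(X',Y_a)-\operatorname{Law}(X,Y)\|_{\rm tv}\le5\eta.\tag{A.10}
$$

*Step 3: the iteration finds $X'$.* Decrease $\theta$ until $C_0\theta^{s-1}\le\lambda/8$, and work on $\mathsf A$. Put $b_k=|u-H(\xi_k)|$. Then $b_0\le Ra$, so $t_0\le\theta\varrho/2$.

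Suppose that $\mathsf B(\xi_k,t_k)\subset\mathsf B(X,\theta\varrho)$, and write $T=T_{\xi_k,t_k}$. By (3.1), $\sigma(\partial T\,U)\ge\lambda\gamma/2$ on the smaller ball. The $k$th trajectory therefore has speed at most $t_k/2$ and exists up to time one. Along it, $T$ moves linearly from $H(\xi_k)$ to $u$. Consequently
$$
b_{k+1}\le C_0t_k^s\le\frac{b_k}2,\qquad\frac{t_{k+1}}{\theta\varrho}\le\frac12\Big(\frac{t_k}{\theta\varrho}\Big)^s .
$$
By induction, $t_k\le\theta\varrho\,2^{-2^k}$ and $\sum_kt_k<\theta\varrho$, so the inclusion of balls persists. Continued indefinitely, the iterates converge to a point $\xi_\infty$, with $|\xi_k-\xi_\infty|\le t_k$.

We must check that this is the correct root. Let $z(\cdot)$ be the concatenation of the trajectories. It lies in the plane $X+\operatorname{range}(U)$ and in the interior of $\mathsf B(X,\theta\varrho)$. On that intersection, $H$ is a local diffeomorphism. Along the path, $|H(z)-u|\le3b_0/2$, so
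$$
|H(z)-H(X)|\le5b_0/2<\lambda\theta\gamma\varrho/2 .
$$
Thus $z$ and $\Phi_{H(z)-H(X)}(X)$ are two lifts of the path $H(z)$ with the same starting point. By uniqueness of lifts they coincide. Passing to the limit gives $\xi_\infty=X'$.

*Step 4: jitter and conclusion.* On $\mathsf A$ we have $|\xi_{k_\star}-X'|\le\theta^2\delta$. The conditional laws of the output and of $X'+\theta\delta\zeta$ are therefore within $\theta\le\eta$.

As $H$ is $2$-Lipschitz, the laws of $(X+z,Y)$ and $(X,Y)$ are within $\|\mu(\cdot-z)-\mu\|_{\rm tv}+2|z|/\delta$. For small $\theta$, the average of this over $z=\theta\delta\zeta$ is at most $\eta$, uniformly in $\delta\le1$. Together with (A.10), this shows that the joint law of the output and $Y_a$ is within $\mathcal O(\eta)$ of the law of $(X,Y)$.

In particular, the laws of $Y_a$ and $Y$ are within $\mathcal O(\eta)$. Using $Y$ as the input therefore changes the joint law of input and output by $\mathcal O(\eta)$. The distance of the resulting law from that of $(X,Y)$ is exactly $\mathbb E\|\widehat\rho(\cdot|Y)-\rho(\cdot|Y)\|_{\rm tv}$. $\square$

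### A.5 Proof of Proposition 3.3

Errors are bounded by $2$, so it suffices to make the $\mathbb L_1$-error arbitrarily small. Let $\mathbb P_0$ be the law under which the states are i.i.d. with density $\mu$, the observation equation being unchanged. Then $d\mathbb P/d\mathbb P_0=G(X_{1:n})$, where
$$
G(x_{1:n})=\prod_{k=1}^n\frac{f_k(x_k|x_{k-1})}{\mu(x_k)} .
$$
The tail $\bar G(A)=\mathbb E_0[G\,\mathbb I\{G>A\}]$ tends to zero as $A\to\infty$, and does not depend on $\Delta$ or on the maps $H_k$.

Let $\rho$ be the product of the $n$ one-step posteriors, and let $\rho^N$ be the product of the $n$ unweighted empirical measures of the particles. With $\varphi$ acting on the last coordinate,
$$
\pi_n(\varphi)=\frac{\rho(G\varphi)}{\rho(G)},\qquad\pi_n^N(\varphi)=\frac{\rho^N(G\varphi)}{\rho^N(G)} .
$$

Given the data, couple each particle maximally with an exact draw from its one-step posterior. By Proposition 3.2, some coupling fails with $\mathbb P_0$-probability at most $nN\eta$. Its $\mathbb P$-probability is then at most $AnN\eta+\bar G(A)$.

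For exact draws, $\rho^N$ is conditionally unbiased. Two uniformly chosen index tuples share a particle with probability at most $n/N$. Hence $\rho^N(\phi)$ has conditional variance at most $A^2n/N$ when $|\phi|\le A$. Also
$$
\rho(G)\,|\pi_n^N(\varphi)-\pi_n(\varphi)|\le|(\rho^N-\rho)(G\varphi)|+|(\rho^N-\rho)(G)|,
$$
and $\rho(G)$ is the likelihood ratio of the data under $\mathbb P$ and $\mathbb P_0$. Truncating $G$ at $A$ and adding the coupling error gives
$$
\mathbb E|\pi_n^N(\varphi)-\pi_n(\varphi)|\le6\bar G(A)+2A\sqrt{n/N}+2AnN\eta.\tag{A.11}
$$
Choose $A$, then $N$, then $\eta$, so that the corresponding bound is small at each time up to $n$. This proves the first claim.

Under (A1) we use the standard forgetting argument [6]. Both the filter and the PF have updates of the form
$$
\nu_k(dx)\propto\varsigma_k(dx)\int\frac{f_k(x|x')}{\mu(x)}\,\nu_{k-1}(dx'),
$$
where $\varsigma_k$ does not depend on $\nu_{k-1}$. Over a window of $j$ steps, the associated path measure is a Markov chain. Its transitions are proportional to $\{f_k(x|x')/\mu(x)\}\,\phi_k(x)\varsigma_k(dx)$, for backward functions $\phi_k$ that do not depend on the initial law. Each transition dominates $\Lambda^{-2}$ times a probability measure that does not depend on $x'$. So the initial law affects the final one by at most $(1-\Lambda^{-2})^j$.

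For $n>j$, restart both recursions from $x_0$ at time $n-j$. The true law of the last $j$ observations has density at most $\Lambda^2$ with respect to their law in the restarted model. In that model $G\le\Lambda^j$, so (A.11) yields
$$
\mathbb E|\pi_n^N(\varphi)-\pi_n(\varphi)|\le4(1-\Lambda^{-2})^j+2\Lambda^{j+2}\big(\sqrt{j/N}+jN\eta\big).
$$
For $n\le j$, the same bound follows directly from (A.11). Choose $j$, then $N$, then $\eta$. $\square$

### A.6 Proof of Theorem 3.1

Lower bounds of order $\log\log$ are classical in root finding [15]. For completeness, we prove the version needed for our error criterion.

**Lemma A.3.** *Fix $s$, $r$, $\mathsf e\in(0,1)$ and the density $f$ of $X_1$. For small $\Delta$, we have $M_1(\Delta,\gamma)\ge c\log\log(1/\Delta)$, uniformly in $\gamma$.*

*Proof.* Drop the time index and use superscripts for coordinates. Consider a budget $M$, and put $J=M+1$. Let $1/\ell_1$ be a large integer, and set $\ell_{j+1}=\ell_j^{s+2}$ and $a_j=\ell_j^{s+1}$. The *level $j$ cells* are the intervals $[i\ell_j,(i+1)\ell_j)$, $i\in\mathbb Z$.

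Give each cell $A$ of level $j\le J$ a smooth bump $b_A$ with values in $[0,1]$, supported in its interior. Let it equal $1$ except within $\ell_j^{1+1/(2s)}$ of the endpoints, with $|b_A^{(k)}|\le C\ell_j^{-k-1/2}$ for $k\le s$. With $\xi_A$ i.i.d. uniform on $[0,1]$, put
$$
h(z)=z+\sum_{j\le J}\ \sum_{A\text{ of level }j}a_j\xi_Ab_A(z),\qquad H(x)=(h(x^1),x^2,\dots,x^m).
$$
For small $\ell_1$, the first $s$ derivatives of $h(z)-z$ are at most $C\sum_j\ell_j^{1/2}\le1/4$. So $H\in\mathcal H_s(\gamma)$ for every allowed $\gamma$.

Suppose first that $X$ is uniform on $RQ$, with $R$ an integer. We claim that any guess of $X^1$ made after $M$ queries is within $\ell_{J+1}$ of it with probability at most $C\ell_1^{1/(2s)}$.

We may reveal $y=h(X^1)$, since $Y$ can be simulated from it. Given $h$, the density of $y$ is at most twice the uniform density on $[-R,R]$. At the cost of a factor $2$, take $y$ uniform and independent of $h$.

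Set $z_0=y$. Let $A_j$ be the level $j$ cell containing $z_{j-1}$, and let $z_j=z_{j-1}-a_jU_j$, where $U_j=\xi_{A_j}$. The cell $A_j$ depends only on $y$ and on lower levels. We may therefore draw the $U_j$ as i.i.d. uniform variables, and obtain $\xi$ from an independent array by overwriting its entries at $A_1,\dots,A_J$.

Each $z_j$ has density at most $1/(2R)$, and $|z_J-z_{j-1}|\le2a_j$. So, outside an event of probability $C\sum_j\ell_j^{1/(2s)}$, we have $b_{A_j}(z_J)=1$ for all $j\le J$. Then $h(z_J)=y$, that is, $X^1=z_J$.

Consider a modified run, in which the $j$th query is answered with only $A_1,\dots,A_j$ overwritten. Let $q_j$ be the first coordinate of that query, and let $q_J$ be the final guess. The pair $(q_j,z_{j-1})$ is independent of $U_j$, so
$$
\mathbb P(|q_j-z_j|\le2\ell_{j+1})\le4\ell_{j+1}/a_j=4\ell_j .
$$
All cells $A_i$ with $i>j$ lie within $2\ell_{j+1}$ of $z_j$. If none of these $J$ events occurs, the modified run is the true run, and its guess misses $z_J$ by more than $2\ell_{J+1}$. This proves the claim.

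For general $f$, choose $R$ and $A_0$ so that $\{x\in RQ:f(x)\le A_0\}$ has $f$-mass at least $1-\eta$. An event of probability $p$ under the uniform prior then has probability at most $\eta+A_0(2R)^dp$. Fix $\ell_1$ so that the event in the claim has probability at most $2\eta$ under $f$.

Attach independent random signs to the level $J+1$ cells, and let $\varphi(x)$ be the sign of the cell containing $x^1$. Averaging over the signs, $\mathbb E[\widehat\pi(\varphi)\varphi(X)]$ is the probability that a draw from $\widehat\pi$ has its first coordinate in the cell of $X^1$. Hence
$$
\mathbb E|\widehat\pi(\varphi)-\varphi(X)|=1-\mathbb E[\widehat\pi(\varphi)\varphi(X)]\ge1-2\eta .
$$

On the other hand, $|h^{-1}(Y^1)-X^1|\le2\delta|\epsilon^1|$. If $\delta\le c_2\ell_{J+1}$ with $c_2$ a small constant, these two points share a cell with probability at least $1-2\eta$. Let $\psi_\star$ be the sign of the cell containing $h^{-1}(Y^1)$. Applying (A.3) for each choice of signs, the average error is at least $1-10\eta$. This exceeds $\mathsf e$ for small $\eta$.

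An algorithm satisfying (2.1) must therefore have $c_2\ell_1^{(s+2)^{M+1}}<\delta$, which is the assertion. $\square$

We now prove the theorem. The upper bound is Proposition 3.3. For the lower bound, note that $M_n\ge M_1$. Let $\varphi$ equal $1$ and $-1$ on the two sides of a hyperplane that bisects the law of $X_1$. Then $\mathcal E(\varphi)=1$. Proposition 3.1 with $\eta=(1-\mathsf e)/2$ gives $M_1\ge c\alpha^{-\kappa}$ when $\alpha\le\alpha_0$. When $\alpha>\alpha_0$, we have $\alpha^{-\kappa}\le C\log\log(1/\Delta)$. In both cases Lemma A.3 completes the proof. $\square$

### A.7 Proof of Proposition 4.1

For the upper bound, regard $\nu$ as the state and $PF\in\mathcal H_s(0)$ as the observation map. Apply Proposition 3.3 with $n=1$, and evaluate $F$ at the $N$ particles. The cost is $\mathcal O(\delta^{-\kappa})$.

For the lower bound, use the maps $F=F_{\mathbf v}(\cdot/R)$ of Appendix A.2, with $\gamma=0$ and $\nu$ in the role of $X$. Step 4 there is unchanged when a query returns $F$ in place of $PF$. With at most $c\delta^{-\kappa}$ evaluations, every estimator of $\mathbb E[\operatorname{sign}(\nu_d)|Y_1]$ therefore has average error at least $1-\mathcal O(\eta)$.

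By Lemma A.1(4), the last coordinates of $F(\nu)$ and $\nu$ have the same sign whenever $\nu/R\in\bigcup_iQ_i$. This event has probability at least $1-2\eta$. So the same lower bound holds for $\pi_1(\varphi)$ with $\varphi(x)=\operatorname{sign}(x_d)$. Taking $\eta$ small finishes the proof. $\square$

## References

[1] Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D. & Stuart, A. M. (2017). Importance sampling: intrinsic dimension and computational cost. *Statist. Sci.*, 32, 405–431.

[2] Au, K. X., Graham, M. M. & Thiery, A. H. (2023). Manifold lifting: scaling Markov chain Monte Carlo to the vanishing noise regime. *J. R. Stat. Soc. B*, 85, 757–782.

[3] Beaumont, M. A., Zhang, W. & Balding, D. J. (2002). Approximate Bayesian computation in population genetics. *Genetics*, 162, 2025–2035.

[4] Beh, J., Del Moral, P. & Jasra, A. (2026). Multilevel filtering on manifolds with light Schrödinger bridges. arXiv:2611.22443.

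[5] Chorin, A. J. & Tu, X. (2009). Implicit sampling for particle filters. *Proc. Natl. Acad. Sci. USA*, 106, 17249–17254.

[6] Del Moral, P. & Guionnet, A. (2001). On the stability of interacting processes with applications to filtering and genetic algorithms. *Ann. Inst. H. Poincaré Probab. Statist.*, 37, 155–194.

[7] Forneron, J.-J. & Ng, S. (2015). A likelihood-free reverse sampler of the posterior distribution. arXiv:1506.04017.

[8] Graham, M. M. & Storkey, A. J. (2017). Asymptotically exact inference in differentiable generative models. *Electron. J. Stat.*, 11, 5105–5164.

[9] Hirsch, M. W. (1976). *Differential Topology*. Springer.

[10] Holzmüller, D. & Bach, F. (2025). Convergence rates for non-log-concave sampling and log-partition estimation. *J. Mach. Learn. Res.*, 26. arXiv:2303.03237.

[11] Kaufman, R. (1979). A singular map of a cube onto a square. *J. Differential Geom.*, 14, 593–594.

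[12] Lin, M. T., Zhang, J. L., Cheng, Q. & Chen, R. (2005). Independent particle filters. *J. Amer. Statist. Assoc.*, 100, 1412–1421.

[13] Meeds, E. & Welling, M. (2015). Optimization Monte Carlo: efficient and embarrassingly parallel likelihood-free inference. *Adv. Neural Inf. Process. Syst.*, 28.

[14] Novak, E. (1988). *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Lecture Notes in Mathematics 1349. Springer.

[15] Novak, E., Ritter, K. & Woźniakowski, H. (1995). Average-case optimality of a hybrid secant-bisection method. *Math. Comp.*, 64, 1517–1539.

[16] Sanz-Alonso, D. & Wang, Z. (2020). Bayesian update with importance sampling: required sample size. arXiv:2009.10831.

[17] Whitney, H. (1935). A function not constant on a connected set of critical points. *Duke Math. J.*, 1, 514–517.

[18] Zhumekenov, A., Beskos, A., Crisan, D., Jasra, A. & Kantas, N. (2025). Sequential Markov chain Monte Carlo for filtering of state-space models with low or degenerate observation noise. arXiv:2511.04975.

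[19] Zhumekenov, A., Beskos, A., Crisan, D., Jasra, A. & Kantas, N. (2026). Particle filtering for a class of state-space models with low and degenerate observational noise. arXiv:2601.08411.
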